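# The Exact Time Exponent of Targeted Optimality in Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a memory-bounded opponent can keep a learner from its best-response payoff. Suppose the players have $a$ and $b$ actions, the opponent has memory $K$, and its nonzero action probabilities are at least $\lambda$. In every game with a unique best outcome, the worst-case time is $\lambda^{-E+o(1)}$ as $\lambda\to0$, where $E=(b-1)(ab)^{K-1}$. In every game, an opponent can hold the learner near its security value for $\lambda^{-(1-2^{-\Omega(K)})E}$ steps, although the best response earns the largest payoff in the matrix.

## 1. Introduction

An agent that learns among other agents must allow for their reactions to its past behavior. A standard model in *multiagent learning* is a repeated matrix game against an opponent that remembers the last $K$ joint actions. *Targeted optimality* asks the learner to approach the best-response payoff against such an opponent.

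Chakraborty and Stone (2010) give their algorithm *CMLeS* a time bound polynomial in $\lambda^{-Size(K+1)}$. Here $\lambda$ is the opponent's smallest nonzero probability, and $Size(K+1)$ counts feasible histories of length $K+1$. They regard this dependence as unavoidable, reasoning informally that all histories might form one chain whose links each have probability $\lambda$.

However, successive histories overlap, and the learner writes half of each. How long can such a chain really be, and does its length govern the payoff? We answer both questions with the number

$$E=(b-1)(ab)^{K-1}.$$

1. **Upper bound:** a learner that knows neither $K$ nor $\lambda$ becomes $\epsilon$-optimal in time $\lambda^{-E}$, up to a factor polynomial in $(ab)^K$, $1/\epsilon$ and $\ln(1/\lambda)$.
2. **Exact lower bound:** if the game has a unique best outcome and $\epsilon$ is a small constant, every learner needs $\Omega(\lambda^{-E})$ steps.
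3. **Arbitrary games:** in every game, beating the security value by any fixed margin requires all but an exponentially small fraction of the same exponent.

### 1.1. Related work

Powers and Shoham (2005) and Powers et al. (2007) developed targeted optimality against memory-bounded opponents. Banerjee and Peng (2005) and Chakraborty and Stone (2008) model such opponents as Markov decision processes (MDPs). The closest earlier work is the bound and chain argument of Chakraborty and Stone (2010).

Guarantees for general MDPs use a mixing time, diameter or bias span (Brafman & Tennenholtz, 2002; Jaksch et al., 2010; Boone & Zhang, 2024; Zamir et al., 2026). They do not say how large an opponent can make these parameters. Liu et al. (2026) obtain hardness for another regret notion from players who store information in their own actions. Skórski (2026) gives sharp hitting-time bounds for uncontrolled binary sources with positive probabilities, where the cost is singly exponential in the memory.

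Our lower bounds are combination locks, an idea of Moore (1956) that Fortnow and Whang (1994) used in repeated games. De Bruijn sequences are an established tool for bounded recall (Lehrer, 1988; Peretz, 2012). We also use cycle joining for shift registers (see Fredricksen, 1982).

### 1.2. Contributions

We improve on these results in three ways.

1. For every opponent, we replace the exponent $Size(K+1)$ by one that is at most $\frac{b-1}{a^2b}Size(K+1)$. This is an eighth in $2\times2$ games, and no unspecified power remains.
2. We prove that a doubly exponential dependence on $K$ is necessary, and find its exact exponent.
3. We show that, asymptotically in $K$, the exponent depends neither on the payoffs nor on the accuracy, unless the maximin strategy already suffices.

The new ingredients are a count of the random links in a shortest chain and the constructions that attain it. The learner is assembled from standard techniques.

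Section 2 gives definitions, Section 3 the upper bound, and Section 4 the lower bounds. Section 5 draws consequences, and Section 6 concludes.

## 2. Background and Concepts

The learner has actions $A=\{0,\dots,a-1\}$ and the opponent has actions $B=\{0,\dots,b-1\}$, with $a,b\ge2$. As in Chakraborty and Stone (2010), the other agents are treated as one player. Joint actions lie in $Z=A\times B$ and are observed.

The learner knows its payoff $u:Z\to[0,1]$. Its *security value* $v$ is the mixed maximin value. Its largest payoff is $u^*$, and we label actions so that $z^*=(0,0)$ attains it.

An opponent of *memory* $K\ge1$ is a map $\pi:Z^K\to\Delta B$ together with an initial state. It induces an MDP with $N=(ab)^K$ states. The *context* of a state is its last $r=K-1$ joint actions. From a state with context $x$, the joint action $z$ leads to the state $xz$. A state is *feasible* if some learner reaches it with positive probability.

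Opponents such as grim trigger must be excluded, since one exploratory move can cause permanent loss. Call $\pi$ *forgiving* if the optimal long-run average payoff has the same value $g^*$ at all feasible states. A *$(K,\lambda)$-opponent* is a forgiving opponent of memory $K$ whose nonzero probabilities are at least $\lambda$.

**Definition 1.** *For $0<\epsilon\le1$, let $\tau(K,\lambda,\epsilon)$ be the least $t$ for which some learner has expected average payoff at least $g^*-\epsilon$ over the first $T$ steps, for all $T\ge t$ and all $(K,\lambda)$-opponents.*

We use average payoffs because, at a fixed discount factor, exploration bounds free of $\lambda$ are known (Kakade, 2003).

## 3. Learning with Short Chains

### 3.1. Overview

The successor of a state does not depend on its oldest joint action. So an action that the opponent offers once in a context cannot be a new obstacle later in that context. This limits the number of random links on a shortest route, and hence the cost of travel. We then give a learner whose time is nearly linear in that cost.

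### 3.2. Chain length

Fix a $(K,\lambda)$-opponent. For each context $x$ of a feasible state, let $S(x)$ be the set of actions that have positive probability in some feasible state with context $x$. Put

$$\kappa=\sum_x(|S(x)|-1),\qquad D=N\lambda^{-\kappa}.$$

**Observation 1.** *We have $\kappa\le E$ and $\kappa\le\frac{b-1}{a^2b}Size(K+1)$.*

The first bound is immediate. For the second, each pair $(x,\beta)$ with $\beta\in S(x)$ gives $a$ distinct feasible states, and each feasible state has at least $a$ feasible extensions. Also $|S(x)|-1\le(1-1/b)|S(x)|$.

**Lemma 3.1.** *If a set $Y$ is reachable from a feasible state, then the learner can reach it from that state within $N$ steps with probability at least $\lambda^\kappa$.*

PROOF. Take a shortest route $s_0,\dots,s_m\in Y$, with opponent actions $\beta_0,\dots,\beta_{m-1}$. Then $m<N$. Suppose that $i<j<m$ and that $s_i,s_j$ share the context $x$. Then $\pi(\beta_j|s_i)=0$, since otherwise $s_{j+1}$ could follow $s_i$ directly.

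Thus the steps taken from context $x$ use distinct members of $S(x)$. If they use all members, then the first of these steps excludes all the later actions, so it is deterministic. In either case at most $|S(x)|-1$ of them are random. Each random step has probability at least $\lambda$. □

If $Y$ remains reachable whatever happens, repeated attempts therefore reach it in expected time at most $D$.

**Definition 2.** *A certificate of order $k$ and height $H$ consists of a model $\theta:Z^k\to\Delta B$, a policy $\sigma:Z^k\to A$, a gain $g\in[0,1]$ and a function $h:Z^k\to[0,H]$ such that, for all $s$,*

$$g+h(s)\le\sum_\beta\theta(\beta|s)\,[u(\sigma(s),\beta)+h(s')].\tag{1}$$

*Here $s'$ is the successor of $s$ under $(\sigma(s),\beta)$.*

**Lemma 3.2.** *There is a certificate of order $K$, height $2D$ and gain $g^*$ whose model equals $\pi$ on feasible states.*

PROOF. We use a standard fact. In a finite communicating MDP with rewards in $[0,1]$, the average-reward optimality equation has a solution $h$ with $\max h-\min h$ at most the diameter, that is, the largest optimal expected travel time between states (Puterman, 1994; Bartlett & Tewari, 2009).

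Let $Y$ be the union of the closed communicating classes of feasible states. Each class has gain $g^*$ and diameter at most $D$. So (1) holds on $Y$ with $h$ taking values in $[D,2D]$.

At other feasible states, let $c(s)\le D$ be the optimal expected time to reach $Y$. Let $\sigma$ attain it, and set $h=D-c$. Then $h$ rises by at least $1$ in expectation, which gives (1). At infeasible states, set $h=0$ and let $\sigma$ and $\theta$ both play $0$. □

### 3.3. Action selection

**High-level idea:** the learner follows the most optimistic certificate that the data allow. Optimism with doubling counts comes from Jaksch et al. (2010), and the height constraint from Bartlett and Tewari (2009).

For a time interval $I$, let $n_I(s)$ count the steps taken from $s\in Z^k$, and let $n_I(s,\beta)$ count those on which the opponent played $\beta$. Say that $\theta$ is *$R$-accurate on $I$* if

$$\left|\sqrt{n_I(s,\beta)}-\sqrt{\theta(\beta|s)n_I(s)}\right|\le R\quad\text{for all }s,\beta.$$

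Write $N_k=(ab)^k$.

**Lemma 3.3.** *Suppose the learner follows a certificate of order $k$ and height $H\ge1$ on an interval of length $t$. Suppose its model is $R$-accurate there, with $R\ge1$, and put $\Phi=bN_kR^2$. Then the total payoff is at least $gt-7\sqrt{H\Phi t}-16H\Phi$.*

PROOF. View $n=n_I(s,\beta)$ and $m=\theta(\beta|s)n_I(s)$ as vectors. Then $n-m=2e\sqrt m+e^2$ coordinatewise, with $\sum e^2\le\Phi$. By Cauchy–Schwarz, every function $f(s,\beta)$ satisfies

$$|\langle n-m,f\rangle|\le2\sqrt{\Phi\langle m,f^2\rangle}+\Phi\|f\|_\infty.\tag{2}$$

Put $\Delta=h(s')-h(s)$ and $W=\langle m,\Delta^2\rangle$. First take $f=h(s')^2-h(s)^2=\Delta^2+2h(s)\Delta$. By (1), the model mean of $\Delta$ is at least $-1$ in each state, so $\langle m,f\rangle\ge W-2Ht$. Telescoping gives $\langle n,f\rangle\le H^2$. Since $|f|\le\min(2H|\Delta|,H^2)$, inequality (2) yields

$$W\le2Ht+H^2+4H\sqrt{\Phi W}+\Phi H^2\le2Ht+W/2+10\Phi H^2.$$

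Now take $f=u+\Delta$. We have $\langle m,f\rangle\ge gt$, $\|f\|_\infty\le2H$, and

$$\langle m,f^2\rangle\le2t+2W\le10Ht+40\Phi H^2.$$

The payoff is at least $\langle n,f\rangle-H$, so (2) gives the claim. □

**Algorithm 1.** For $T=1,2,4,\dots$, the phase of length $T$ occupies steps $T,\dots,2T-1$. At its start, reset all counts and put

$$\rho^2=\ln(2bT^4),\qquad H_k=\frac{\epsilon^2T}{10^4\,b\rho^4N_k^3}.$$

Only orders $k\ge1$ with $H_k\ge1$ are used. A model *fits* if it is $\rho$-accurate on every interval of the phase so far. Repeat these steps until the phase ends.

1. Among certificates of any such order $k$, with height $H_k$ and a fitting model, choose one of largest gain. The maximum is attained by compactness.
2. If there is none, or its gain is below $v$, play maximin for the rest of the phase.
3. Otherwise follow it for one *epoch*. The epoch ends when no model of order $k$ fits, or when some state's count within the epoch reaches the larger of $1$ and its count before the epoch.

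**Theorem 3.4.** *Let $G=bN^4\lambda^{-\kappa}/\epsilon^3$. Against a $(K,\lambda)$-opponent, Algorithm 1 has expected average payoff at least $g^*-\epsilon$ at all times $t\ge C_0G\ln^2G$, where $C_0$ is an absolute constant. Against any opponent, its expected average payoff is always at least $v-\epsilon$.*

PROOF. Consider an epoch with model $\theta$ of order $k$, and let $I$ be the epoch without its last step. Some model $\theta'$ of order $k$ fits through the end of $I$. Both models fit before the epoch, so a state with earlier count $n_0$ satisfies

$$\left|\sqrt{\theta(\beta|s)}-\sqrt{\theta'(\beta|s)}\right|\sqrt{n_0}\le2\rho.$$

As $n_I(s)\le n_0$, the model $\theta$ is $3\rho$-accurate on $I$. Put $\Phi_k=9bN_k\rho^2$. By Lemma 3.3, the epoch's payoff falls short of its certified gain by at most $7\sqrt{H_k\Phi_k|I|}+17H_k\Phi_k$ in total.

All but one of the epochs of order $k$ double some count or raise it from zero. Their number is therefore at most $N_k(1+\log_2T)+1\le N_k\rho^2$. The sum of $H_k\Phi_k$ over all epochs is then at most

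$$X=9\cdot10^{-4}\epsilon^2T\sum_{k\ge1}N_k^{-1}\le3\cdot10^{-4}\epsilon^2T.$$

By Cauchy–Schwarz, the shortfall on any initial part of the phase is at most $7\sqrt{XT}+17X\le\epsilon T/5$. This holds against every opponent. The phases begun by time $t$ have total length at most $2t$, which proves the second claim.

For the first claim, note that $H_K\ge2D$ for all $T\ge T_1$, where $T_1=O(\epsilon G\ln^2G)$. If $J$ is binomial with parameters $n,p$, the Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give

$$\Pr\left(|\sqrt J-\sqrt{np}|>\rho\right)\le2e^{-\rho^2}.$$

Apply this to each state, action and block of consecutive visits to that state. In a phase with $T\ge T_1$, the model of Lemma 3.2 fits throughout, except with probability $2NbT^2e^{-\rho^2}\le1/T$. When it fits, every chosen gain is at least $g^*\ge v$.

Each such phase thus contributes expected shortfall at most $\epsilon T/5+1\le\epsilon T/4$. The total by time $t$ is at most $2T_1+\epsilon t/2$, which is at most $\epsilon t$ once $t\ge4T_1/\epsilon$. □

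## 4. Eulerian Locks

We now build opponents that attain the count in Lemma 3.1. The resulting bounds hold even for a learner that is told the opponent's strategy.

### 4.1. Overview

A *gate* is a pair $(x,\beta)$ of a context and an opponent action. A *base rule* $d$ assigns a mixed opponent action to each context.

**Definition 3.** *A trail for $d$ is a sequence of states $e_0,\dots,e_L$ with $e_i=x_i(\alpha_i,\beta_i)$, where $x_i$ is the context of $e_{i-1}$, such that:*

1. *the gates $(x_i,\beta_i)$ are distinct;*
2. *each $d(x_i)$ is a pure action other than $\beta_i$;*
3. *$e_L=(z^*)^K$;*
4. *against $d$, the state $e_0$ is reachable from every state.*

The states $e_1,\dots,e_L$ are distinct, and $d$ never enters them. By condition 4 they also differ from $e_0$.

Let $\pi^\circ$ start at $e_0$ and follow $d$, except that in $e_{i-1}$ it plays $\beta_i$ with probability $\lambda$. The *lock* $\pi$ is the same opponent, except that it plays $0$ surely in $e_L$.

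**Lemma 4.1.** *The lock is forgiving and has $g^*=u^*$. For any learner, the first $T$ steps against $\pi$ and $\pi^\circ$ can be coupled to agree with probability at least $1-T\lambda^L$.*

PROOF. The learner can leave $e_L$ by playing $1$, and all moves of $d$ remain possible elsewhere. So $e_0$, and then $e_L$, is reachable from every state. In $e_L$ the learner earns $u^*$ forever by playing $0$.

The two opponents agree until $e_L$ is reached. Under $\pi^\circ$, the gate $(x_i,\beta_i)$ has positive probability only in $e_{i-1}$. Hence $e_i$ can be entered only from $e_{i-1}$, and reaching $e_L$ requires traversing the whole trail without interruption. For each starting time, this has probability at most $\lambda^L$. □

To find long trails we use the *gate graph*. Its nodes are contexts with the learner's latest action erased. The gate $(x,\beta)$ is an edge from the node of $x$ to the node obtained by dropping the oldest joint action and appending $(\cdot,\beta)$.

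**Observation 2.** *Every walk in the gate graph is the sequence of gates of some play.*

Indeed, at each step the learner fills the erased position with the action that the next gate requires.

### 4.2. The exact exponent

**Theorem 4.2.** *Suppose every outcome other than $z^*$ pays at most $u^*-\omega$, where $\omega>0$. For every $K\ge1$ and $\lambda\le1/2$, some $(K,\lambda)$-opponent with $g^*=u^*$ holds every learner to expected average payoff at most $u^*-\omega/12$ whenever*

$$2K\le T\le\lambda^{-E}/12.$$

PROOF. First let $K\ge2$. Define $f(\alpha,\beta)=\beta+1 \pmod b$ if $\alpha=0$, and $f(\alpha,\beta)=\beta$ otherwise. Let $d(x)$ be $f$ applied to the oldest joint action of $x$. Play then splits into $r$ *threads*, one for each residue of the time modulo $r$. The base action depends only on the previous joint action of the same thread.

Consider the $E$ gates $(x,\beta)$ with $\beta\ne d(x)$. At each node, $a(b-1)$ of them leave. The same number enter, because $f$ takes each value exactly $a$ times.

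These gates form a strongly connected graph. To move a thread from $z$ to $(\alpha'',\beta'')$ in two such steps, choose $\beta'\ne f(z)$, and then choose $\alpha'\in\{0,1\}$ with $f(\alpha',\beta')\ne\beta''$. Doing this in every thread joins any two contexts.

So these gates have an Euler circuit. We end it with the gate $((z^*)^r,0)$, which belongs to it because $f(z^*)=1$. By Observation 2, it gives states $e_1,\dots,e_E$, and we may take $e_E=(z^*)^K$.

Let $x_1$ be its first context. Put $e_0=zx_1$, where $z$ is chosen so that $f(z)$ is the last opponent action of $x_1$. Then $e_0$ can be entered by a base move. Against $d$, the learner can steer a thread to any joint action in exactly $b$ moves, since it chooses $b-1$ increments from $\{0,1\}$. Thus every context, and so $e_0$, is reachable from every state. We have a trail of length $E$.

Against $\pi^\circ$, let $M$ be the expected number of the first $T$ steps whose outcome is not $z^*$. If $z^*$ occurs at time $t$, the opponent plays $1$ at time $t+r$ with probability at least $1/2$. Hence $M\ge(T-r-M)/2$, and so $M\ge(T-r)/3\ge T/6$.

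For $K=1$, take $d=1$ and the trail $(0,1),(0,2),\dots,(0,b-1),(0,0)$. Its length is $E=b-1$, and $M\ge T/2$.

By Lemma 4.1, the expected number of such steps against $\pi$ is at least $T/6-T^2\lambda^E\ge T/12$. Each costs at least $\omega$. □

### 4.3. Arbitrary games

**High-level idea:** in rock-paper-scissors, a learner can win every round against a pure base rule. The opponent must randomize, but every context at which it does so is lost to the trail. We therefore confine randomization to an exponentially small *trap*. Base play falls into the trap and stays there, while the trail covers almost everything else.

Fix $0<\delta\le1/10$, let $r$ be large, and put $\ell=\lceil\delta r\rceil$. A *word* is an element of $B^r$, representing the opponent's actions in a context. The trap $V$ consists of the words that contain $0^\ell$ when read cyclically. Let $U$ be its complement. Then $|V|\le rb^{r-\ell}$.

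A *move* takes a word $\beta y$ to a word $y\beta'$ through the *junction* $y\in B^{r-1}$. There are three kinds of junction.

- $y$ is *closed* if it contains $0^\ell$. All words $\beta y$ and $y\beta$ then lie in $V$.
- $y$ is *open* if $y0\in U$. All those words then lie in $U$.
- Otherwise $y$ is a *border*. Those words then lie in $U$ exactly when $\beta\ne0$.

**Observation 3.** *Each of $U$ and $V$ is strongly connected under moves.*

The set $U$ is preserved by rotation and by changing a symbol to $1$. So appending $1^r$, and then any word of $U$, never leaves $U$. The same argument with $0$ applies to $V$.

A *wiring* gives each open junction a permutation $\phi_y$ of $B$. The *default* move from $\beta y\in U$ goes to $y\phi_y(\beta)$ if $y$ is open, and to $y0\in V$ if $y$ is a border. The other moves from words of $U$ are *deviations*. They stay in $U$, and each word of $U$ has $b-1$ deviations entering and $b-1$ leaving.

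Default moves partition $U$ into *strands*. Each strand is a cycle, or a path from a border junction to a border junction.

**Lemma 4.3.** *For large $r$ there are a wiring, a component $C$ of the deviation graph, and a deviation $w\to w^+$ in $C$, such that:*

1. *no strand is a cycle;*
2. *$|C|\ge(1-2^{-\delta r/2})b^r$;*
3. *$w$ ends in $0^{\ell-1}$, and $w,w^+$ lie on different strands.*

PROOF. Regard each word of $U$ as an edge from its prefix junction to its suffix junction. This *junction graph* has equal in- and out-degrees, and it is connected by Observation 3.

**The case $b\ge3$.** Take the wiring from the transitions of an Euler circuit of the junction graph. The circuit meets a border, so no strand is a cycle.

The deviations through an open junction form $K_{b,b}$ minus a perfect matching, which is connected. Through a border, all moves within $U$ are deviations. So $C=U$ is one component, and it is large enough.

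Take $w=1y$ with $y=1^{r-\ell}0^{\ell-1}$. The words $y1$ and $y2$ begin different strands, so one of them serves as $w^+$.

**The case $b=2$.** Now the deviations form a permutation $Q$ of $U$. We choose a uniformly random wiring and then repair it. Put $\Lambda=r^22^\ell$. Implied constants depend only on $\delta$.

*Step 1: few words lie on bad strands.* Call a strand *good* if it is a path of at most $2\Lambda$ words that meets no junction twice, counting its two ends.

For this step, give every junction a random permutation. Extend a uniformly random word by $\Lambda$ symbols in each direction using these permutations. Every string of length $r+2\Lambda$ with distinct $(r-1)$-windows arises with probability $2^{-r-2\Lambda}$, just as for independent bits.

For independent bits, two given windows agree with probability $2^{-(r-1)}$, even if they overlap. Each extension misses $0^\ell$ with probability at most $(1-2^{-\ell})^{\lfloor\Lambda/\ell\rfloor}\le e^{-r}$. If all windows differ and both extensions contain $0^\ell$, the word lies in $V$ or on a good strand. So the expected number of words on bad strands is $O(\Lambda^2)$.

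*Step 2: $Q$ has few cycles.* Let $P$ be the transition matrix of simple random walk on the junction graph. The walk has two choices at an open junction and one at a border.

A border begins or ends with at least $(\ell-1)/2$ zeros. It is entered by dropping a $1$ and left by appending a $1$. So visits to borders of the same one of these two types are more than $(\ell-1)/2$ steps apart. A given walk of $j\le r$ steps therefore meets $O(1)$ borders and has probability $O(2^{-j})$.

There are at most $2^j$ closed walks of length $j$, and a walk of length $r-1$ is determined by its endpoints. The first fact gives $\operatorname{tr}P^j=O(1)$ for $j<r-1$. The second gives $P^j(y,y)=O(2^{-r})$ for $j\ge r-1$, and so the same trace bound.

Every $Q$-cycle of length at most $J$ contains a closed stretch on at most $J$ distinct junctions. The probability that $Q$ follows a given such stretch is at most twice its probability under $P$. The expected number of these cycles is thus at most $2\sum_{j\le J}\operatorname{tr}P^j=O(J)$. There are at most $2^r/J$ longer cycles. With $J=\lceil2^{r/2}\rceil$, the expected total is $O(2^{r/2})$.

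By Markov's inequality, we can fix a wiring that satisfies the bounds of both steps.

*Step 3: repair.* Flipping $\phi_y$ exchanges the two default continuations at $y$, and also the two $Q$-continuations.

A cyclic strand shares an open junction with another strand. Otherwise it would be closed under all moves, and so would equal $B^r$. Flipping that junction reduces the number of cyclic strands by one and adds at most one $Q$-cycle. After $O(\Lambda^2)$ flips, no cyclic strand remains.

Call a junction *clean* if every original strand that meets it is good and meets no junction flipped so far. These strands are unchanged, so two different paths cross at a clean open junction. While two different $Q$-cycles meet at a clean open junction, flip it. This merges the cycles and turns two paths into two paths.

There are $O(\Lambda^2+2^{r/2})=O(2^{r/2})$ flips in all, and each affects at most two original strands. So only $O(\Lambda2^{r/2})$ junctions end up unclean. Moreover, every move within $U$ through a clean junction now stays in one $Q$-cycle.

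*Step 4: one cycle is large.* Let $\zeta,\xi,w'$ be independent uniform strings of lengths $r-\ell-1$, $\ell-1$ and $r$. Put $w=1\zeta10^{\ell-1}$ and $w''=1\zeta1\xi$. Follow the $2r$ moves spelled by $ww''w'$.

We have $w\in V$ with probability at most $r2^{-\ell}$. If $w\in U$, the first $r$ moves stay in $U$, since they only rotate and change zeros to ones. Each later word has independent fair bits apart from at most two fixed ones, so it lies in $V$ with probability at most $r2^{-\ell}$.

Each junction on the route has at most $\ell+1$ fixed bits, and its other bits are independent and fair. So some junction is unclean with probability $O(r\Lambda2^{\ell-r/2})=O(2^{-\delta r})$.

Hence, for some fixed $w$, the route stays in $U$ and is clean with probability $1-O(r^22^{-\delta r})$. Since $w'$ is still uniform, the $Q$-cycle $C$ of $w$ has at least this density.

Finally, let $w^+=Q(w)$. The junction between $w$ and $w^+$ is a clean border. No good strand meets it twice, so $w$ and $w^+$ lie on different strands. □

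**Theorem 4.4.** *Fix any game and $0<\eta\le1$. For every sufficiently large $K$ there are $T_0$ and $\lambda_0>0$ with the following property. For every $\lambda\le\lambda_0$, some $(K,\lambda)$-opponent with $g^*=u^*$ holds every learner to expected average payoff at most $v+\eta$ whenever*

$$T_0\le T\le\lambda^{-(1-2^{-\eta(K-1)/20})E}.$$

PROOF. Apply Lemma 4.3 with $\delta=\eta/10$. Let $\beta^+\neq0$ be the last symbol of $w^+$. Let $\mu$ be a minimax strategy of the opponent, against which every learner action earns at most $v$.

Let $c_0$ be the context with learner actions $1^r$ and word $w$. For $1\le j\le r$, let $c_j$ be the context reached from $c_0$ by $j$ copies of $z^*$. The words of $c_1,\dots,c_r$ end in $0^\ell$.

*The base rule.* Set $d(c_0)=\beta^+$, and $d(c_j)=1$ for $j\ge1$. At any other context, with word $\beta y$, define $d$ as follows.

- If $\beta y\in U$, make the default move.
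- If $\beta y\in V$, play uniformly with probability $b\lambda$. Otherwise play $\mu$ if $y$ is closed, and $0$ if $y$ is a border.

*The trail.* Take all gates whose word lies in $C$ and whose action is a deviation of the wiring. Their graph has in- and out-degree $a(b-1)$ at each of its nodes. It is strongly connected: any two words of $C$ are joined by a deviation walk of length at least $r$, along which the learner's actions are free.

Take an Euler circuit ending with the gate $(c_0,\beta^+)$. Replace that last gate by $(c_0,0),(c_1,0),\dots,(c_r,0)$, and finish in $(z^*)^K$. Let $e_0=c_0(\alpha,\beta^+)$, with $\alpha$ chosen to give the circuit's first context. Conditions 1–3 of Definition 3 hold, and

$$L=(b-1)a^r|C|+r\ge(1-2^{-\delta r/2})E+1.$$

For condition 4, let the learner keep playing $1$. After $r$ steps it avoids $c_1,\dots,c_r$, and it is at $c_0$ whenever the word is $w$. Default moves lead to $w$ or into $V$. In $V$ all moves are possible, so Observation 3 lets play reach $0y$, where $y$ is the border at which the strand of $w$ begins. Play can then enter that strand and follow it to $c_0$, from which $e_0$ is one step away.

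Lemma 4.1 now gives a forgiving lock with $g^*=u^*$. For $\lambda\le1/b$, its nonzero probabilities are at least $\lambda$.

*The payoff.* Let $d_0$ be the base rule with $\lambda=0$. Against $d_0$, from any state, the word enters $V$ within $2b^r$ steps. It follows one strand, and may switch at $w$ to the strand of $w^+$, which does not contain $w$. It then stays in $V$.

In $V$, the opponent plays $\mu$ with two exceptions.

- A run of steps through borders has length at most $\ell$. It creates a fresh block $0^\ell$, so at least $r-\ell$ steps through closed junctions follow.
- The contexts $c_1,\dots,c_r$ occur at most once in any $\ell+1$ steps, because the opponent plays $1$ there.

For large $r$ we have $\ell/r+1/\ell\le2\delta$. So there is a block length $M$, independent of $\lambda$, for which every learner averages at most $v+3\delta$ in expectation over $M$ steps against $d_0$, from every state.

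In each state, $\pi^\circ$ is within total variation $b\lambda$ of $d_0$. If $\lambda\le\delta/(bM)$, each block against $\pi^\circ$ averages at most $v+4\delta$. For $T\ge M/\delta$, an incomplete last block adds at most $\delta$. By Lemma 4.1, passing to $\pi$ adds at most $T\lambda^L\le\lambda\le\delta$. The total is below $v+\eta$. □

## 5. Results

Theorems 3.4, 4.2 and 4.4 combine as follows.

**Corollary 5.1.** *Fix a game and an accuracy $\epsilon$.*

1. *If the best outcome is unique with gap $\omega$, and $\epsilon<\omega/12$, then for every $K\ge1$,*
$$\lim_{\lambda\to0}\frac{\ln\tau(K,\lambda,\epsilon)}{\ln(1/\lambda)}=(b-1)(ab)^{K-1}.$$
2. *If $\epsilon<u^*-v$, there is $c>0$ such that, for all large $K$, every limit point of this ratio lies in $[(1-2^{-cK})E,\,E]$.*
3. *If $\epsilon\ge u^*-v$, then $\tau=1$.*

PROOF. The upper bounds follow from Theorem 3.4 and $\kappa\le E$. The lower bounds follow from Theorem 4.2, and from Theorem 4.4 with $\eta<u^*-v-\epsilon$. In the last case, the maximin strategy suffices. □

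The Prisoner's Dilemma gives a concrete example. We write the learner's action first, so $z^*=DC$. For $K=2$, the base rule of Theorem 4.2 is win-stay, lose-shift, and one trail is spelled by

$$CC,\ CC,\ DD,\ CD,\ DC,\ DC.$$

Each of the last four outcomes needs a departure from that rule, made with probability $\lambda$. After the fourth, the opponent cooperates for as long as the learner defects. This exploitation takes order $\lambda^{-4}$ steps to reach, and no forgiving opponent of memory 2 forces a larger exponent.

Small probabilities are not needed for long delays. With payoffs $1,0.6,0.2,0$ and only fair coins, Theorem 4.2 keeps every learner at least $1/30$ below its best response up to the following horizons.

| $K$ | States | $E$ | Horizon $2^E/12$ |
|---|---|---|---|
| 3 | 64 | 16 | $5.4\times10^3$ |
| 4 | 256 | 64 | $1.5\times10^{18}$ |
| 5 | 1024 | 256 | $9.6\times10^{75}$ |

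## 6. Conclusion and Future Work

An opponent of memory $K$ can force exactly $(b-1)(ab)^{K-1}$ random links between a learner and its goal. This number is the time exponent of targeted optimality: exactly in games with a unique best outcome, and asymptotically in all nontrivial games. Knowing the opponent's strategy does not reduce it.

Our benchmark is the long-run best response, so the lower bounds do not address regret against the best finite-horizon strategy. We also make no claim about computational efficiency or self-play. Two questions remain open. One is the exact exponent at small $K$ in games with several best outcomes. The other is the exponent against several opponents who must randomize independently.
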